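# Limits of Calibrating Wasserstein Logistic Regression to Feature Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Justin, Gómez and Vayanos (2025) protect logistic regression against independent random feature shifts by translating the shift probabilities into the weights of a Wasserstein ambiguity set. We determine how well any such translation can work. Suppose that some logistic model has log-loss below $\eta$ on the shifted training distribution. For $n\ge2$ numerical features with Laplace shifts, we find the worst-case loss of the robust model at its best radius, up to factors polylogarithmic in $1/\eta$. Among weights fixed before the data are seen, those of Sun et al. are optimal in this sense, yet the resulting error rate can approach $1/2$ when $\log(1/\eta)=o(\sqrt n)$. Weights tuned to the data can always bring the loss down to about $\eta^{3/4}$, and the exponent $3/4$ is optimal once $n\ge\log^2(1/\eta)$. This lower bound also covers lasso, ridge, and every other penalty that is monotone in the coefficient magnitudes. With binary features, no such guarantee exists. On a four-point dataset with one numerical feature and $m$ binary features of fixed flip probability, $\eta$ is exponentially small in $m$, while all weights and radii give loss at least $(\log 2)/2$.

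## 1 INTRODUCTION

A classifier is often deployed on measurements that are less reliable than those it was trained on, and some features degrade more than others. Distributionally robust optimization addresses this by training against all distributions near the data. Shafieezadeh-Abadeh et al. (2015) developed the approach for logistic regression with a Wasserstein ball. Selvi et al. (2022) and Belbasi et al. (2023) extended it to categorical features.

Sun et al. (2025) give each feature its own transport weight. Building on Justin et al. (2023), they derive the weights from an explicit model of the shift: Laplace noise on numerical features and random replacement of categorical values. They then measure performance under that same model, and report substantial gains. They do not bound the performance under this shift relative to the best logistic model. It is therefore unclear how much a better calibration could gain, for instance one that learns the transport cost from data, as Blanchet et al. (2019) propose.

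The closest theoretical work compares training under feature noise with regularization. Bishop (1995) and Wager et al. (2013) relate the two through second-order expansions. Van der Maaten et al. (2013) bound the noisy logistic loss by a moment generating function, an inequality that we use. Helmbold and Long (2015) separate dropout from $\ell_1$ and $\ell_2$ regularization, and show that the dropout penalty need not be monotone in the coefficients. To our knowledge, no matching upper and lower bounds were known for Wasserstein models under feature noise, or for penalties whose per-feature weights are freely tuned.

We compare the robust model with the best logistic model under the shift model of Sun et al. Let $\eta=e^{-k}$ bound the loss of the latter. Our contributions are:

- **Fixed weights, numerical features.** The rule of Sun et al., with a suitable radius, guarantees a loss of about the probability that a sum of $n$ standard Laplace variables exceeds $k$. No weights chosen without the data do better, up to powers of $k$. The guarantee tends to zero exactly when $k/\sqrt n\to\infty$ (Theorem 1).

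- **Tuned weights, numerical features.** We determine the best guarantee for every $n\ge2$, again up to powers of $k$. For $n\ge k^2$ it is $\eta^{3/4}$. Thus even the best calibration can lose a factor of about $\eta^{-1/4}$, and so can every monotone penalty (Theorem 2).

- **Binary features.** Here the best calibration can have constant loss, although a single logistic model has exponentially small loss both before and after the shift (Theorem 3).

These are worst-case results, and they do not contradict the experiments of Sun et al.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\varphi(t)=\log(1+e^{-t})$. The variables $\xi_1,\xi_2,\dots$ are independent with density $e^{-|u|}/2$, and $S_n=\xi_1+\dots+\xi_n$. For $0\le t<1$,
$$\Lambda_n(t):=\log\mathbb E e^{tS_n}=-n\log(1-t^2).$$

## 2 ROBUST FORMULATION AND SHIFT MODEL

### 2.1 Wasserstein Logistic Regression

A dataset consists of points $(x^i,z^i,y^i)$, $i\in[N]$, with $n$ numerical features, $m$ categorical features, and labels in $\{-1,+1\}$. Repetitions are allowed, and both labels occur. We only need binary categorical features. Coding them by $0/1$ or by $\pm1$ gives the same problem.

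A model $\beta$ has score $\beta_0+\beta_{\rm x}^\top x+\beta_{\rm z}^\top z$. Its *margin* $M_\beta(x,z,y)$ is $y$ times the score, and its loss is $\varphi(M_\beta)$. The average training loss is $L_0(\beta)$.

Given positive weights $\gamma,\delta$, moving $(x,z)$ to $(x',z')$ costs
$$\sum_j\gamma_j|x_j-x'_j|+\sum_\ell\delta_\ell\mathbb 1[z_\ell\ne z'_\ell].$$
Labels cannot move. Let $R(\beta)$ be the largest expected loss over the Wasserstein ball of radius $\epsilon>0$ around the data. Theorem 1 of Sun et al. (2025) and its proof give
$$R(\beta)=\min_{\substack{\lambda\ge0\\ |\beta_{{\rm x}j}|\le\lambda\gamma_j\ \forall j}}\ \lambda\epsilon+\frac1N\sum_{i}\max_z\Big\{\varphi\big(M_\beta(x^i,z,y^i)\big)-\lambda\sum_\ell\delta_\ell\mathbb 1[z_\ell\ne z^i_\ell]\Big\}.\tag{1}$$
When $m=0$, we write $\beta_j$ for $\beta_{{\rm x}j}$, and (1) becomes
$$R(\beta)=L_0(\beta)+\epsilon\max_{j\in[n]}|\beta_j|/\gamma_j.\tag{2}$$
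A *robust model* is a minimizer of $R$. One always exists, since $R$ is coercive when $\epsilon>0$ and both labels occur.

### 2.2 Performance under Shifts

**Definition 1 (Shifted Distribution).** Draw a training point uniformly at random. Add $b_j\xi_j$ to numerical feature $j$, where $b_j>0$, and flip each binary feature with probability $p$, all independently.

This is the shift model of Sun et al., with probability of certainty $1-p$ for the binary features. Applying it to the training distribution removes sampling error from the comparison. Their rule for numerical features is $\gamma_j=1/b_j$. **We rescale the features so that every $b_j=1$.** Their rule is then $\gamma=(1,\dots,1)$.

Under the shifted distribution, we use three measures:

- $L(\beta)$ is the expected loss, and $\mathrm{OPT}=\inf_\beta L(\beta)$.
- $\mathrm{err}(\beta)$ is the infimum, over thresholds, of the error rate of predicting $+1$ when the score exceeds the threshold.
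- $\mathrm{AUC}(\beta)$ is the probability that a random positive outscores an independent random negative, with ties counted as one half.

We have $L(\beta)\ge(\log2)\,\mathrm{err}(\beta)$. A lower bound on $\mathrm{err}$ therefore bounds the loss, even after a positive rescaling of the score or a change of intercept.

## 3 CALIBRATION FOR NUMERICAL FEATURES

In this section $m=0$ and $k\ge4$.

### 3.1 Weights Fixed in Advance

Define
$$I_n(k):=\max_{0\le t<1}\{tk-\Lambda_n(t)\}.$$
It satisfies $\frac16\min\{k,k^2/n\}\le I_n(k)\le k^2/(4n)$ by Lemma 3.

**Theorem 1 (Fixed Weights).** *Let $n\ge1$ and $I=I_n(k)$.*

*(i) For $\gamma=(1,\dots,1)$ there is a radius, depending only on $n$ and $k$, such that on every dataset with $\mathrm{OPT}<e^{-k}$, every robust model satisfies*
$$L(\beta)\le11(1+2I)e^{-I}.$$

*(ii) For every $\gamma$ there is a two-point dataset with $\mathrm{OPT}<e^{-k}$ on which, for every radius, every robust model satisfies*
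$$\mathrm{err}(\beta)\ge\max\Big\{\frac{e^{-I}}{9k^5},\ \frac12-\frac{3k}{2\sqrt n}\Big\},\qquad \mathrm{AUC}(\beta)\le\frac12+\frac{3k}{\sqrt n}.$$

The proof is in Appendix B.1. The dataset in (ii) has one strong feature and many weak ones, a pattern familiar from Tsipras et al. (2019). The penalty in (2) charges only for the largest weighted coefficient. The robust model therefore uses every weak feature at full strength and collects all of their noise.

### 3.2 Weights Tuned to the Data

Weights that depend on the data can suppress weak features. To describe what they achieve, define
$$t_n(k):=\max_{0\le s<1}\frac{ks}{k+\Lambda_n(s)},\qquad D_n(k):=\Lambda_n\big(t_n(k)\big).$$
Lemma 3 shows that
$$\frac k4-\frac{k^2}{8n}\le D_n(k)\le\min\Big\{\frac k4,\ n\log(k+1)\Big\}.\tag{3}$$

**Definition 2 (Monotone Penalty).** A real function $\Omega(\beta_1,\dots,\beta_n)$ is a *monotone penalty* if it is nondecreasing in each $|\beta_j|$. It may depend arbitrarily on the dataset.

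Examples are the penalty in (2), weighted lasso and ridge penalties, and the penalties arising from any weighted $\ell_r$ transport norm.

**Theorem 2 (Tuned Weights).** *Let $n\ge2$ and $D=D_n(k)$.*

*(i) For every dataset with $\mathrm{OPT}<e^{-k}$, there are weights and a radius for which every robust model satisfies*
$$L(\beta)\le24k^2e^{D-k}.$$

*(ii) There is a dataset with $\mathrm{OPT}<e^{-k}$ and six distinct points on which, for every monotone penalty $\Omega$, every minimizer of $L_0+\Omega$ satisfies*
$$\mathrm{err}(\beta)\ge\frac{e^{D-k}}{300k^6}.$$
*In particular, this holds for every robust model, whatever the weights and radius.*

The proof is in Appendix B.2. Combining the theorem with (3) gives the following.

**Corollary 1 (The Exponent 3/4).** *Let $\eta=e^{-k}$ and $n\ge2$. Whenever $\mathrm{OPT}<\eta$, some weights and radius give loss at most $24k^2\eta^{3/4}$. If $n\ge k^2$, there is a dataset with $\mathrm{OPT}<\eta$ on which all weights and radii give $\mathrm{err}(\beta)\ge\eta^{3/4}/(400k^6)$.*

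For large $n$, the hard dataset has three groups, of masses roughly $1$, $\eta^{1/2}$ and $\eta$. The middle group relies on a feature that slightly harms the other two. A monotone penalty can force the coefficient of this feature down, but cannot hold it up. We show that the middle group then receives at most about half the margin of the large group. For nearly Gaussian noise, halving a margin turns an error probability $\eta$ into $\eta^{1/4}$. The middle group thus contributes $\eta^{1/2}\eta^{1/4}$.

The weights in (i) are built from a model that is already good under the shift, so (i) describes what calibration can achieve and is not a training procedure. Part (ii) does not cover transport costs that mix coordinates, such as general Mahalanobis costs.

## 4 CALIBRATION FOR CATEGORICAL FEATURES

With categorical features, the robust objective is not a regularized training loss (Selvi et al., 2022). We use instead an optimality condition that does not involve the weights.

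**Lemma 1 (Margin Comparison).** *Let $\beta$ be a robust model. Suppose that point $i$ differs in every binary feature from every other point with its label, and that some single flip lowers its margin. Then there is a binary feature $j$ such that every point $i'$ with $y^{i'}\ne y^i$ and $z_j^{i'}=z_j^i$ has margin at least that of $i$.*

Random flips change the mean margin, and they change it by different amounts at different points. A good model must give the most affected points extra margin, which Lemma 1 can forbid.

**Theorem 3 (Binary Features).** *In each case below, some model has both $L_0$ and $L$ at most $2e^{-c_pm}$, where $c_p>0$ depends only on $p$.*

*(i) For $0<p<1/2$ and $m\ge1$, there is a four-point dataset with one numerical and $m$ binary features on which, for all weights and radii, every robust model satisfies*
$$L(\beta)\ge\tfrac12\log2,\qquad \mathrm{AUC}(\beta)\le1-p/96.$$

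*(ii) For $0<p\le1/4$, $q=\lceil1/(2p)\rceil+1$, and $m$ a multiple of $q$, there is a dataset with $q+1$ points, $m$ binary features and no numerical features on which, for all weights and radii, every robust model satisfies*
$$L(\beta)\ge\frac{\log2}{q+1}.$$

The proofs are in Appendices B.3 and B.4. In particular, no analogue of Corollary 1 with a positive exponent holds for categorical data.

# Supplementary Materials

## A AUXILIARY RESULTS

For $c\in\mathbb R^n$, put
$$X_c=\sum_jc_j\xi_j,\qquad T_c(u)=\mathbb P(X_c>u),\qquad \Lambda(c)=\log\mathbb Ee^{X_c}=-\sum_j\log(1-c_j^2),$$
with $\Lambda(c)=\infty$ if some $|c_j|\ge1$. For a model $\beta$, these symbols refer to its slopes $(\beta_1,\dots,\beta_n)$. The next lemma collects standard facts.

**Lemma 2.** *Let $c\ne0$ and $u\ge0$.*

*(a) The density of $X_c$ is symmetric and decreasing away from zero, and $T_c(u)$ is nondecreasing in each $|c_j|$.*

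*(b) $T_c(u)\ge\mathbb P(\bar cS_n>u)$, where $\bar c=\frac1n\sum_j|c_j|$.*

*(c) $\mathbb P(S_n>u)\ge\frac12-\frac u{2\sqrt n}$.*

*(d) The function $g=-\log T_c$ is convex on $\mathbb R$. For $s=g'(u)>0$ and $0<\alpha<1$,*
$$\Lambda(\alpha sc)\le\alpha\big(su-g(u)\big)-\log(1-\alpha).$$

*(e) $\mathbb P(S_n>u)\ge e^{-I_n(u)-1}/(u+2)$.*

**Proof.** Write $\xi_j=\sqrt{2E_j}Z_j$, with independent standard exponentials $E_j$ and standard normals $Z_j$. Given the $E_j$, the variable $X_c$ is centered normal with variance $2\sum_jc_j^2E_j$. This proves (a). By convexity of $v^{-1/2}$, the density of $S_n$ is at most
$$\mathbb E\Big(4\pi\sum_jE_j\Big)^{-1/2}\le(4\pi n)^{-1/2}\,\mathbb EE_1^{-1/2}=\frac1{2\sqrt n},$$
which proves (c).

Part (b) is the theorem of Proschan (1965): among convex combinations of i.i.d. variables with a symmetric log-concave density, the average has the smallest tail at every $u\ge0$.

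For (d), convolutions and tails of log-concave densities are log-concave. Hence $g$ lies above its tangent at $u$, and $T_c(v)\le\min\{1,e^{-g(u)-s(v-u)}\}$ for all $v$. So $X_c$ is stochastically dominated by $u-g(u)/s+E_1/s$. Now compare moment generating functions at $\alpha s$.

For (e), apply (d) to $S_n$ with $g=g(u)$ and $\alpha=g/(1+g)$:
$$I_n(u)\ge\alpha su-\Lambda_n(\alpha s)\ge g-1-\log(1+g).$$
By (a), $g\le u+\log2$, and the claim follows. ∎

**Lemma 3.** *Let $k\ge4$. Then $\frac16\min\{k,k^2/n\}\le I_n(k)\le k^2/(4n)$, and (3) holds. Moreover, $D_n(k)$ is nondecreasing in $k$, and $D_n(k)\le D_{n-1}(k)+\log(k+1)$ for $n\ge2$.*

**Proof.** The upper bound on $I_n$ follows from $\Lambda_n(t)\ge nt^2$. For the lower bound, take $t=\frac12\min\{k/n,1\}$ and use $\Lambda_n(t)\le\frac43nt^2$.

Put $W=\Lambda_n(s)$ and $q=k/(k+W)$. Since $\Lambda_n$ is convex in the square of its argument,
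$$\Lambda_n(qs)\le q^2W\le k/4.$$
Choosing $s$ with $W=k$ gives
$$D_n(k)\ge\tfrac n4(1-e^{-k/n})\ge\tfrac k4-\tfrac{k^2}{8n}.$$
Next, $t_n(k)\le\sup_{s<1}ks/(k+s^2)=k/(k+1)$, so $\Lambda_1(t_n(k))\le\log(k+1)$. The remaining claims follow because $D_n(k)=n\Lambda_1(t_n(k))$, and $t_n(k)$ increases with $k$ and decreases with $n$. ∎

Now let $m=0$, and let $M$ be the training margin of $\beta$ at a random data point. The shifted margin is distributed as $M+X_\beta$, with independent summands. By Jensen's inequality, and since a nonpositive margin costs at least $\log2$,
$$L_0(\beta)\le L(\beta),\qquad \mathbb E\,T_\beta(M)\le L(\beta)/\log2.\tag{4}$$
For fixed $u$, concavity of the logarithm gives
$$\mathbb E\varphi(u+X_\beta)\le\log\big(1+e^{\Lambda(\beta)-u}\big)\le e^{\Lambda(\beta)}\varphi(u).\tag{5}$$
The first inequality in (5) is that of van der Maaten et al. (2013).

**Lemma 4.** *Let $m=0$ and $0<\alpha<1$. Suppose that $L_0(\beta')\le A$ and $|\beta'_j|\le\alpha\gamma_j$ for all $j\in[n]$. For weights $\gamma$ and radius $\epsilon=A/(1-\alpha)$, every robust model satisfies $L(\beta)\le e^{\Lambda(\gamma)}A/(1-\alpha)$.*

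**Proof.** We have $R(\beta)\le R(\beta')\le A+\alpha\epsilon=\epsilon$. By (2), $L_0(\beta)\le\epsilon$ and $|\beta_j|\le\gamma_j$ for all $j$. Apply (5). ∎

## B PROOFS

Two conventions are used in B.1 and B.2.

For the upper bounds, put $\eta=e^{-k}$ and fix $\beta^*$ with $L(\beta^*)<\eta$. By continuity, we may assume that all its slopes are nonzero. Let $M$ be its training margin. If $0<\tau\le1$, then $\varphi(\tau M)\le\varphi(M)$ whenever $M<0$. Together with (4), this gives, for every $\tau>0$,
$$L_0\big(\min\{1,\tau\}\beta^*\big)\le\eta+\mathbb E\big[e^{-\tau M}\mathbb 1[M\ge0]\big].\tag{6}$$

For the lower bounds, a *pair* $v$ means the two points $(v,+1)$ and $(-v,-1)$. On a dataset of pairs, $L_0$ is even and strictly convex in $\beta_0$. Every minimizer of $L_0+\Omega$ therefore has $\beta_0=0$. We also put $k'=k+3\log k$. For $k\ge4$,
$$k'\le2.2k,\qquad 6k'e^{-k'}<e^{-k}.\tag{7}$$

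### B.1 Proof of Theorem 1

**Part (i).** Let $t\in(0,1)$ attain $I$. Then $tk=t\Lambda_n'(t)\ge2\Lambda_n(t)$, so $tk\le2I$. Set $\alpha=tk/(1+tk)$ and $B=\max_{j\in[n]}|\beta_j^*|$.

Lemma 2(a) gives $T_{\beta^*}(u)\ge\frac12e^{-u/B}$ for $u\ge0$. By (4),
$$\mathbb E\big[e^{-M/B}\mathbb 1[M\ge0]\big]\le2\eta/\log2\le3\eta.$$
Let $\beta'=\min\{1,\alpha t/B\}\beta^*$. Its slopes are at most $\alpha t$ in magnitude. By (6) and concavity of $v\mapsto v^{\alpha t}$,
$$L_0(\beta')\le\eta+(3\eta)^{\alpha t}\le4e^{-\alpha tk}\le4e^{1-tk}=:A.$$
Lemma 4 with weights $(t,\dots,t)$ gives
$$L(\beta)\le4e(1+tk)e^{\Lambda_n(t)-tk}\le11(1+2I)e^{-I}.$$
Dividing the weights and the radius by $t$ leaves (2) unchanged and produces the weights $(1,\dots,1)$.

**Part (ii).** Assume that $\gamma_1$ is the smallest weight. Put $u=k+4\log k$, so that $u+2\le3k$. Take one pair $v$ with $v_1=k'$, and with the other entries positive and so small that $\gamma^\top v\le\gamma_1u$.

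Consider the model whose only nonzero coefficient is $\beta_1=1-1/k'$. By (5), its shifted loss is at most $k'e^{1-k'}$. Hence $\mathrm{OPT}<e^{-k}$ by (7).

Now let $\beta$ be a robust model and $\lambda=\max_{j\in[n]}|\beta_j|/\gamma_j$. Since every $v_j$ is positive, optimality in (2) forces $\beta_j=\lambda\gamma_j$ for all $j\in[n]$. If $\lambda=0$, then $\mathrm{err}=\mathrm{AUC}=1/2$ and we are done.

Otherwise, the noise density is symmetric and unimodal, so the best threshold is zero. By Lemma 2(a),
$$\mathrm{err}(\beta)=T_\gamma(\gamma^\top v)\ge\mathbb P(S_n>u),\qquad 1-\mathrm{AUC}(\beta)\ge\mathbb P(S_{2n}>2u).$$
The stated bounds follow from Lemma 2(c), Lemma 2(e), and $I_n(u)\le I+4\log k$. ∎

### B.2 Proof of Theorem 2

**Part (i).** Let $g=-\log T_{\beta^*}$, so that $g(0)=\log2$. Choose $\mu>0$ with $g(\mu)=k+\log(2k)$, and set
$$t=k/\mu,\qquad s=g'(\mu),\qquad \alpha=1-1/k,\qquad \gamma_j=\alpha t|\beta^*_j|.$$

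*Step 1: $\Lambda(\gamma)\le D$.* Convexity of $g$ gives $s\mu\ge k+\log k$. By Lemma 2(d),
$$\Lambda(\alpha s\beta^*)\le\alpha(s\mu-k-\log k)+\log k\le s\mu-k=:W.$$
Put $q=t/s=k/(k+W)$ and $w_j=-\log(1-(\alpha s\beta^*_j)^2)$, so that $\sum_jw_j\le W$. The function
$$f(w)=-\log(1-q^2+q^2e^{-w})$$
is increasing and concave. Define $\bar s\in(0,1)$ by $\Lambda_n(\bar s)=W$. Then
$$\Lambda(\gamma)=\sum_jf(w_j)\le nf(W/n)=\Lambda_n\Big(\frac{k\bar s}{k+\Lambda_n(\bar s)}\Big)\le D.$$

*Step 2: a comparison model.* For $0\le u\le\mu$, convexity gives $g(u)\le\log(2k)+tu$. Since $\alpha^2\ge1-2/k$ and $tu\le k$,
$$e^{-\alpha^2tu}\le e^2e^{-tu}\le2ke^2\,T_{\beta^*}(u).$$
For $u>\mu$, we have $e^{-\alpha^2tu}\le e^2\eta$. By (4) and (6), the model $\beta'=\min\{1,\alpha^2t\}\beta^*$ satisfies
$$L_0(\beta')\le\big(1+e^2+2ke^2/\log2\big)\eta\le24k\eta.$$
Also $|\beta'_j|\le\alpha\gamma_j$. Lemma 4 and Step 1 give $L(\beta)\le24k^2\eta e^D$.

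**Part (ii).** Put $d=n-1$. We construct a dataset with $\mathrm{OPT}\le6ke^{-k}$ on which every minimizer of $L_0+\Omega$ satisfies
$$\mathrm{err}(\beta)\ge\frac{e^{D_d(k)-k}}{48k^2}.\tag{8}$$
This suffices. Applying the construction with $k'$ in place of $k$, and using (7) and Lemma 3, gives $\mathrm{OPT}<e^{-k}$ and
$$\mathrm{err}(\beta)\ge\frac{e^{D-k}}{48(2.2k)^2k^3(k+1)}\ge\frac{e^{D-k}}{300k^6}.$$
The use of three competing groups of examples is in the style of Long and Servedio (2010).

*Step 1: parameters.* Let $s\in(0,1)$ attain $t:=t_d(k)$. Put $W=\Lambda_d(s)$ and $\mu=k/t$, so that $s\mu=k+W$. Stationarity at $s$ gives
$$k+W=s\Lambda_d'(s)=2d(e^{W/d}-1).$$
The right side lies between $2W$ and $2(e^W-1)$. Hence $1\le W\le k$.

Let $a\in[0,\mu]$ maximize $e^{ta}\mathbb P(S_d>a)$, and call the maximum $G$. Then $G\ge1/2$. Split the integral
$$e^{D_d(k)}=\mathbb Ee^{tS_d}=\int_{\mathbb R}te^{tv}\,\mathbb P(S_d>v)\,dv$$
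at $0$ and $\mu$. The first two pieces are at most $1$ and $kG$. Since $\mathbb P(S_d>v)\le e^{W-sv}$ and $(s-t)\mu=W$, the third is at most $t/(s-t)=k/W\le k$. Therefore
$$e^{D_d(k)}\le1+k+kG\le4kG.\tag{9}$$

*Step 2: the dataset.* Take the following pairs in $\mathbb R^{d+1}$.

| Group | Pair | Number of copies |
|---|---|---|
| 1 | $(\mu/d,\dots,\mu/d,\ -4)$ | $N_1=\lceil4ke^k\rceil$ |
| 2 | $(0,\dots,0,\ 4k)$ | $N_2=\lceil e^{ta}\rceil$ |
| 3 | $(0,\dots,0,\ -4)$ | $N_3=\lceil4k\rceil$ |

Since $ta\le k$, we have $N_1+N_2+N_3\le6ke^k$. Group 2 has mass at least $e^{ta-k}/(6k)$, and group 3 has mass at most $2e^{-k}$.

For a model with zero intercept, write $u=(\mu/d)\sum_{j=1}^d\beta_j$ and $w=4k\beta_n$. The margins of the three groups are $u-w/k$, $w$, and $-w/k$.

*Step 3: a good model.* Take $\beta_0=0$ and $\beta_1=\dots=\beta_d=s$, and choose $\beta_n$ so that $w=u=k+W\le2k$. Then $\beta_n\le1/2$, so $e^{\Lambda(\beta)}\le\frac43e^W$.

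Groups 1 and 2 have margin at least $k+W-2$. By (5), their shifted loss is at most $10e^{-k}$. Group 3 has margin at least $-2$, so its shifted loss is at most $k+3$. Thus
$$\mathrm{OPT}\le(2k+16)e^{-k}\le6ke^{-k}.$$

*Step 4: penalized models.* Let $\beta$ minimize $L_0+\Omega$, so that $\beta_0=0$. We claim that
$$\mathbb P(X_\beta\ge w)\ge\mathbb P(S_d>a).\tag{10}$$
If $w\le0$, the left side is at least $1/2$ and (10) holds.

Suppose that $w>0$. Decreasing $w$ slightly does not increase $\Omega$, so $\partial L_0/\partial w\le0$. This reads
$$\frac{N_2}{1+e^w}\ge\frac{N_1/k}{1+e^{u-w/k}}+\frac{N_3/k}{1+e^{-w/k}}.$$
The left side is at most $2e^{ta-w}$. The two terms on the right are at least $2e^{k-\max\{u,0\}}$ and $2$. Hence
$$\max\{u,0\}\ge w+k-ta,\qquad w\le ta.$$
Since $w>0$ and $ta\le k$, it follows that $u>0$ and
$$\frac wu\le\frac w{w+k-ta}\le\frac{ta}k=\frac a\mu.$$
The average of $|\beta_1|,\dots,|\beta_d|$ is at least $u/\mu$. Dropping the last noise term by Lemma 2(a), and then applying Lemma 2(b), gives
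$$T_\beta(w)\ge\mathbb P(S_d>\mu w/u)\ge\mathbb P(S_d>a).$$
This proves (10).

The shifted scores of the two labels in group 2 are distributed as $\pm w+X_\beta$. At any threshold, at least one of these labels is misclassified with probability at least $\mathbb P(X_\beta\ge w)$. Therefore $\mathrm{err}(\beta)\ge Ge^{-k}/(12k)$, and (9) gives (8). ∎

### B.3 Proof of Lemma 1

Fix $\lambda$ attaining the minimum in (1). Call a maximizer of the inner problem for a data point an *attack* on that point. Write $M^i$ for the training margin of point $i$. Since leaving a point unchanged is free, no attack has a larger margin than the point itself. Also, no attack contains a flip that raises the margin, because undoing that flip would increase the objective.

Let $g_\ell$ be the amount by which flipping feature $\ell$ lowers $M^i$. Choose $j$ maximizing $g_j/\delta_j$. By hypothesis, $g_j>0$.

We first show that an attack on $i$ that does not flip $j$ has margin exactly $M^i$. This is a weighted form of the sorting argument of Selvi et al. (2022). Otherwise, the attack flips some $\ell$ with $g_\ell>0$. Let $v$ be its margin. Undoing $\ell$ or adding $j$ cannot increase the objective, so
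$$\varphi(v)-\varphi(v+g_\ell)\ge\lambda\delta_\ell,\qquad \varphi(v-g_j)-\varphi(v)\le\lambda\delta_j.$$
Strict convexity yields $g_\ell/\delta_\ell>\lambda/|\varphi'(v)|>g_j/\delta_j$, a contradiction.

Now add $-hy^i\mathbb 1[z_j=z_j^i]$ to the score, keeping $\lambda$ fixed. This changes only $\beta_0$ and $\beta_{{\rm z}j}$, so $\lambda$ remains feasible. At $h=0$, the right derivative of each inner maximum is the largest derivative over its attacks. There are three cases.

- For point $i$, the derivative is at most $|\varphi'(M^i)|$, by the claim just proved.
- Any other point with label $y^i$ has the opposite value of feature $j$. Flipping $j$ would raise its margin, so no attack does so, and the derivative is zero.
- For a point $i'$ with the opposite label, the derivative is nonpositive. If $z_j^{i'}=z_j^i$, then flipping $j$ would raise its margin, so no attack does so. The derivative is then at most $-|\varphi'(M^{i'})|$.

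By optimality, these derivatives have a nonnegative sum. Hence $|\varphi'(M^i)|\ge|\varphi'(M^{i'})|$ for every $i'$ in the statement, which means $M^i\le M^{i'}$. ∎

### B.4 Proof of Theorem 3

**Part (i).** Code the binary features by $\pm1$, let $\mathbf 1$ be the all-ones vector, and put $s=(1-2p)/(1+2p)$. For each $y\in\{-1,+1\}$, take the points
$$\text{type 1: }(-ysm,\ y\mathbf 1,\ y),\qquad \text{type 2: }(ym,\ -y\mathbf 1,\ y).$$
Write $u=\sum_\ell\beta_{{\rm z}\ell}$ and $w=m\beta_{\rm x}$. The training margins of the two types are
$$y\beta_0+u-sw\qquad\text{and}\qquad y\beta_0+w-u.$$
The mean shifted margins are obtained by replacing $u$ with $(1-2p)u$.

*A good model.* Let $t=sp\le1/8$. Take $\beta_0=0$, $\beta_{\rm z}=t\mathbf 1$ and $\beta_{\rm x}=(1+p)t$. All training margins and all mean shifted margins are at least $t^2m$. Using $\varphi(v)\le e^{-v}$ and Hoeffding's lemma, both losses are at most
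$$\frac{e^{-t^2m+t^2m/2}}{1-\beta_{\rm x}^2}\le2e^{-t^2m/2}.$$

*Robust models.* By Jensen's inequality, a robust model satisfies
$$\varphi\big((1-s)w/2\big)\le L_0(\beta)\le R(\beta)\le R(0)=\log2,$$
so $w\ge0$. We claim that $u\le(1+s)w/2$. This is clear if $u\le0$.

If $u>0$, some $\beta_{{\rm z}\ell}$ is positive, and Lemma 1 applies to both type 1 points. Each agrees in all binary features with the type 2 point of the opposite label. Hence
$$y\beta_0+u-sw\le-y\beta_0+w-u\qquad\text{for }y=\pm1.$$
Adding the two inequalities proves the claim.

Since $(1-2p)(1+s)/2=s$, we obtain $(1-2p)u-sw\le0$. The type 1 points carry half the mass and have nonpositive average shifted margin. Jensen's inequality gives $L(\beta)\ge\frac12\log2$.

*The AUC.* With probability $1/4$, both compared points are of type 1. Their score difference is then a nonpositive constant plus a sum $Y$ of independent centered variables. Each summand is Laplace or two-valued and has kurtosis at most $K=3/p$. Since $K\ge3$, we have $\mathbb EY^4\le K(\mathbb EY^2)^2$.

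If $Y$ is not identically zero, the Hölder and Cauchy–Schwarz inequalities give
$$\sqrt{\mathbb EY^2/K}\le\mathbb E|Y|=2\,\mathbb E\max\{-Y,0\}\le2\sqrt{\mathbb EY^2\,\mathbb P(Y<0)}.$$
In all cases, $\mathbb P(Y\le0)\ge p/12$. Allowing for ties, $1-\mathrm{AUC}(\beta)\ge\frac14\cdot\frac12\cdot\frac p{12}=\frac p{96}$.

**Part (ii).** The choice of $q$ ensures $2p(q-1)\ge1$ and $pq<1$. Code the features by $0/1$, and split them into $q$ blocks of size $d=m/q$. Take one positive point at $z=0$. For each $i\in[q]$, take one negative point at the indicator vector of block $i$.

Let $c_i$ be minus the sum of the coefficients in block $i$, and let $C=\sum_ic_i$. The margins are as follows.

| Point | Training margin | Mean shifted margin |
|---|---|---|
| Positive | $\beta_0$ | $\beta_0-pC$ |
| Negative $i$ | $c_i-\beta_0$ | $(1-2p)c_i+pC-\beta_0$ |

*A good model.* Take all slopes equal to $-t$, and $\beta_0=td(1+pq)/2$. Every entry of the table is at least $tm\nu$, where $\nu=(1-pq)/(2q)>0$. By Hoeffding's lemma, both losses are at most $e^{-tm\nu+t^2m/8}$. For $t=4\nu$, this equals $e^{-2\nu^2m}$.

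*Robust models.* Suppose that a robust model had only positive mean shifted margins. Adding the two rows of the table gives $c_i>0$ for all $i$, and then $\beta_0>pC>0$.

Lemma 1 applies to the positive point. The feature it provides lies in one block, and the other $q-1$ negative points agree with the positive point in that feature. For these points $c_i\ge2\beta_0$. Therefore
$$\beta_0>pC\ge2p(q-1)\beta_0\ge\beta_0,$$
a contradiction. Some point thus has nonpositive mean shifted margin, and Jensen's inequality gives $L(\beta)\ge(\log2)/(q+1)$. ∎
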